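\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\LIM}{LIM}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\Hn}{\mathcal{H}^{n-1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{Propagation of Edges under TV Regularization with Rectilinear and General Anisotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kirisits, Setterqvist and Scherzer proved that the $\ell^1$-anisotropic Rudin-Osher-Fatemi model preserves piecewise constancy on rectilinear grids. We extend their theorem to arbitrary bounded data of bounded variation, and we extend the part of it that concerns edges to every norm on $\R^n$: each edge of the solution prolongs an edge of the datum, parallel to the face of the Wulff shape that has the same normal. The main step is to show that the first variation of an anisotropic perimeter can be localized with respect to the normal, even if the anisotropy is not differentiable.
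\end{abstract}

\section{Introduction}

Let $\phi$ be a norm on $\R^n$, $n\ge2$, and let $\alpha>0$. We study the minimizer $u$ of the anisotropic Rudin-Osher-Fatemi (ROF) functional \cite{EO,ROF}
\begin{equation}\label{eq:rof}
 \frac12\|u-f\|_{L^2}^2+\alpha J(u),\qquad J(u)=\int_\Omega\phi(Du),
\end{equation}
and ask where it can have edges.

For the Euclidean norm and for smooth elliptic anisotropies, every jump of $u$ is a jump of $f$. This goes back to Caselles, Chambolle and Novaga \cite{CCN}, see also \cite{Jal,Val}. Chambolle and \L asica \cite[Thm.~3.1]{CL} obtained the same conclusion for convex regularizers that are differentiable along inner variations. For the $\ell^1$-norm it is false \cite{LMM}. In its place there is a theorem due to \L asica, Moll and Mucha \cite{LMM} for $n=2$ and to Kirisits, Setterqvist and Scherzer \cite{KSS} for all $n$: if $f$ is piecewise constant on a rectilinear grid, then $u$ is piecewise constant on the same grid. This theorem does not apply once $f$ has a slanted or curved edge, or is nonconstant between its edges. We know of no result that locates the new edges for general data.

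Our main result, Theorem \ref{thm:main}, holds for every $f\in BV\cap L^\infty$ and has two parts. The first concerns the $\ell^1$-norm. It says that, away from the grid of the domain, the $k$-th marginal of the measure $|D_ku|$ is dominated by that of $|D_kf|$. This contains the theorem of \cite{KSS} and is a multidimensional counterpart of the one-dimensional estimate $|Du|\le|Df|$ from \cite{BCNO}.

The second part is the deeper one. Let $L_\nu$ be the linear space parallel to the face of the Wulff shape with normal $\nu$. We prove an inequality between the jump measures of $u$ and $f$ which expresses the following rule.
\begin{quote}
\emph{A jump of $u$ at $x$ with normal $\nu$ requires a jump of $f$ with the same normal somewhere on $x+L_\nu$.}
\end{quote}
It holds for the $\ell^1$-norm on rectilinear domains, again away from the grid of the domain, and for every norm if $\Omega=\R^n$. Where $\phi$ is differentiable we have $L_\nu=\{0\}$, and the rule is the jump inclusion of \cite{CCN,CL}. For the $\ell^1$-norm and $\nu=e_k$ the set $x+L_\nu$ is a grid hyperplane as in \cite{KSS}. Two further consequences hold for every norm on $\Omega=\R^n$. If $f$ is piecewise constant on an arbitrary polyhedral partition, then $u$ jumps only on the hyperplanes spanned by the facets. And for any given $f$, almost every rotation of the norm produces no new edges at all.

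Like \cite{CL,Val}, we compare the minimizer with two opposite displacements of itself. For a nondifferentiable norm, cutting off a displacement causes an error of first order, and edges with different normals have to be separated in another way. We use unions and intersections of translates of a level set. Their first variation defines a submodular functional $Q$ on a vector lattice of normal velocities, and we show that $Q(V)+Q(-V)\le0$ for every velocity $V$. No regularity theory for the level sets is needed. The argument was suggested by the relation between submodularity and convexity of homogeneous functionals studied by Choquet, K\"onig, and Marinacci and Montrucchio \cite{Cho,Koe,MM}.

Section \ref{sec:prelim} fixes notation and records the optimality conditions for \eqref{eq:rof}. In Section \ref{sec:main} we construct $Q$ and then prove Theorem \ref{thm:main}, its corollaries and its sharpness. Section \ref{sec:conclusion} summarizes the argument.

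\section{Mathematical preliminaries}\label{sec:prelim}

Throughout, $\Omega$ is a bounded open set or $\R^n$, the datum $f$ belongs to $BV(\Omega)\cap L^\infty(\Omega)$, and $u$ is the minimizer of \eqref{eq:rof} in $L^2(\Omega)$. Positive and negative parts of functions and measures are denoted by the subscripts $+$ and $-$.

\subsection{Grids}

A \emph{grid} is a finite family of hyperplanes of the form $\{x_k=c\}$. We call $\Omega$ \emph{rectilinear} if it is the interior of a finite union of compact axis-parallel boxes. In that case $G(\Omega)$ is the smallest grid covering $\partial\Omega$, and $T_k$ is the set of all $c$ with $\{x_k=c\}\in G(\Omega)$. If $I$ is a component of $\R\setminus T_k$, then $\Omega\cap\{x_k\in I\}$ is a product $I\times\omega$, where we write the $k$-th coordinate first.

A grid $G\supset G(\Omega)$ cuts $\Omega$ into open boxes, its \emph{cells}. We write $PCR_G$ for the space of functions that are constant on each cell and $A_G$ for the operator that averages over each cell. The main theorem of \cite{KSS} states that for the $\ell^1$-norm
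\begin{equation}\label{eq:kss}
 f\in PCR_G\quad\Longrightarrow\quad u\in PCR_G .
\end{equation}

\subsection{Jump measures and invariant sets}

We refer to \cite{AFP} for the theory of $BV$ functions. Let $v$ be a bounded function with $|Dv|(\Omega)<\infty$ and let $\nu_v=Dv/|Dv|$. We denote the jump set of $v$ by $\Sigma_v$ and the height of the jump by $[v]>0$, so that $Dv=[v]\nu_v\Hn$ on $\Sigma_v$. The \emph{jump measure} of $v$ is the finite measure on $\R^n\times\Sph$ given by
\[
 \mu_v(B)=\int_{\Sigma_v}\one_B(x,\nu_v(x))\,[v]^2\,d\Hn .
\]
A set $F$ of finite perimeter in $\Omega$ has reduced boundary $\partial^*F\subset\Omega$ and inner normal $\nu_F$. For a bounded weight $\zeta\ge0$ we set
\[
 P_\zeta(F)=\int_{\partial^*F}\zeta\,\phi(\nu_F)\,d\Hn .
\]
By the coarea formula, $|Dv|$ is the integral over $t$ of the measures $\Hn|_{\partial^*\{v>t\}}$, and for almost every $t$ the normal of $\{v>t\}$ equals $\nu_v$ almost everywhere. Applied to $v=\one_F+\one_{F'}$, this gives
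\begin{equation}\label{eq:submod}
 P_\zeta(F\cap F')+P_\zeta(F\cup F')\le P_\zeta(F)+P_\zeta(F').
\end{equation}

The \emph{Wulff shape} is $W=\{z:z\cdot p\le\phi(p)\text{ for all }p\in\R^n\}$. Its face with normal $\nu$ is $\partial\phi(\nu)=\{z\in W:z\cdot\nu=\phi(\nu)\}$. We define
\[
 L_\nu=\operatorname{span}\{z-z':z,z'\in\partial\phi(\nu)\},\qquad
 b(\nu,p)=\max_{z,z'\in\partial\phi(\nu)}(z-z')\cdot p .
\]
Then $L_\nu=L_{-\nu}\subset\nu^\perp$, and $b(\nu,\cdot)$ is a seminorm that vanishes on $L_\nu^\perp$. Moreover, $L_\nu=\{0\}$ if and only if $\phi$ is differentiable at $\nu$. A Borel set $B\subset\R^n\times\Sph$ is called \emph{invariant} if
\[
 (x,\nu)\in B,\ \xi\in L_\nu\quad\Longrightarrow\quad(x+\xi,\nu)\in B .
\]

\begin{example}
For the $\ell^1$-norm, $W=[-1,1]^n$ and $L_\nu=\operatorname{span}\{e_k:\nu_k=0\}$. In $\R^3$ the set $x+L_\nu$ is a plane, a line or a point, according to whether $\nu$ has one, two or three nonzero entries.
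\end{example}

\subsection{The anisotropic ROF model}

Truncation shows that $u$ is bounded. Therefore
\[
 w=(f-u)/\alpha
\]
is bounded and has finite variation. For $|Du|$-almost every $x$ it has approximate limits $w^\pm(x)$ from the half-spaces $\{y:\pm(y-x)\cdot\nu_u(x)>0\}$, and $w^+=w^-$ holds $|Du|$-almost everywhere outside $\Sigma_u$ \cite[Thms.~3.77, 3.78, Prop.~3.92]{AFP}. The limits $f^\pm$ are defined in the same way.

The functional $J$ is the support function of $\partial J(0)$, which is the $L^2$-closure of $\{-\divergence z:z\in C_c^\infty(\Omega;W)\}$. Minimality of $u$ is equivalent to
\begin{equation}\label{eq:opt}
 w\in\partial J(0),\qquad\int_\Omega uw\,dx=J(u).
\end{equation}
Choose $z_j\in C_c^\infty(\Omega;W)$ with $-\divergence z_j\to w$ in $L^2$. After passing to a subsequence, $z_j$ converges weakly$^*$ to some $z\in L^\infty(\Omega;W)$ with $-\divergence z=w$. The next lemma is a localized form of the familiar fact that $z$ calibrates the level sets of $u$.

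\begin{lemma}\label{lem:level}
For almost every $t$ the set $E=\{u>t\}$ has finite perimeter and, with $\sigma=\Hn|_{\partial^*E}$, the following holds.
\begin{enumerate}
\item[(i)] Let $\zeta\equiv1$ or $\zeta\in C_c^\infty(\Omega;[0,1])$. If $F$ has finite perimeter and $|F\triangle E|<\infty$, then
\[
 P_\zeta(F)-P_\zeta(E)\ge\int_\Omega(\one_F-\one_E)\,q\,dx,\qquad q=\zeta w-z\cdot\nabla\zeta .
\]
\item[(ii)] As $h\to0$, the distance from $z(y+h\xi)$ to $\partial\phi(\nu_E(y))$ tends to zero in measure with respect to $d\sigma(y)\,d\xi$ on compact subsets of $\Omega\times\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v\in L^2(\Omega)$ have finite variation and let $\eta\in\{\zeta,1-\zeta\}$. Testing $Dv$ with $\eta z_j$ and passing to the limit yields
\begin{equation}\label{eq:local}
 \int_\Omega v\,(\eta w-z\cdot\nabla\eta)\,dx\le\int_\Omega\eta\,\phi(Dv).
\end{equation}
Put $v_t=\one_{\{u>t\}}$ for $t>0$ and $v_t=\one_{\{u>t\}}-1$ for $t<0$, so that $u=\int v_t\,dt$. By \eqref{eq:opt} and the coarea formula, $\int v_tw\,dx=J(v_t)<\infty$ for almost every $t$. Fix such a $t$. For $v=v_t$ the two inequalities \eqref{eq:local} add up to this equality, so both are equalities. Subtracting the one with $\eta=\zeta$ from \eqref{eq:local} for $v=v_t+\one_F-\one_E$ proves (i).

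Now let $\zeta$ have compact support, let $\rho$ be a smooth compactly supported probability density, and set $Z_h(y)=\int\rho(\xi)(\zeta z)(y+h\xi)\,d\xi$. Then
\[
 \int Z_h\cdot\nu_E\,d\sigma=-\int v_t\divergence Z_h\,dx\longrightarrow-\int v_t\divergence(\zeta z)\,dx=P_\zeta(E).
\]
Consequently
\[
 \iint\rho(\xi)\,\zeta(y+h\xi)\big(\phi(\nu_E(y))-z(y+h\xi)\cdot\nu_E(y)\big)\,d\xi\,d\sigma(y)\longrightarrow0 .
\]
The bracket is nonnegative and $\rho,\zeta$ are arbitrary, so the bracket tends to zero locally in measure. Passing to almost everywhere convergent subsequences and using the compactness of $W$, we obtain (ii).
\end{proof}

We call $t$ a \emph{regular level} if Lemma \ref{lem:level} holds and if, $\sigma$-almost everywhere, $\nu_E=\nu_u$ and the limits $w^\pm$ exist. Almost every level is regular.

\section{The first variation $Q$}\label{sec:main}

We work with a weight $\zeta$ and a linear space $\mathcal X$ of vector fields, chosen in one of two ways.
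\begin{enumerate}
\item[(T)] \emph{Translations.} Here $\phi$ and $\Omega$ are arbitrary, $\zeta\in C_c^\infty(\Omega;[0,1])$, and $\mathcal X=\{\chi e:e\in\R^n\}$ for a fixed $\chi\in C_c^\infty(\Omega;[0,1])$ that equals $1$ near $\supp\zeta$.
\item[(S)] \emph{Separable fields.} Here $\phi$ is the $\ell^1$-norm, $\Omega$ is rectilinear, $\zeta\equiv1$, and $\mathcal X$ consists of the fields $(X_1(x_1),\dots,X_n(x_n))$ with $X_k\in C_c^\infty(\R\setminus T_k)$.
\end{enumerate}
In both cases the flow $\Phi^X_h$ of $X\in\mathcal X$ maps $\Omega$ onto itself. For small $h$, a change of variables shows that $P_\zeta(\Phi^X_hF)$ equals
\[
 \int_{\partial^*F}\zeta(x+he)\,\phi(\nu_F)\,d\Hn
 \qquad\text{and}\qquad
 \sum_i\int_\Omega\prod_{j\ne i}\partial_j(\Phi_h^X)_j\;d|D_i\one_F|,
\]
respectively. Hence, uniformly in $F$,
\begin{equation}\label{eq:expand}
 P_\zeta(\Phi^X_hF)=P_\zeta(F)+h\int_{\partial^*F}a_X(x,\nu_F)\,d\Hn+O(h^2)\,\Hn(\partial^*F),
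\end{equation}
where $a_X$ is bounded and continuous and depends linearly on $X$.

Let $\V_0$ be the space of functions $(x,\nu)\mapsto X(x)\cdot\nu$ on $\R^n\times\Sph$ with $X\in\mathcal X$. Let $\V$ be the set of finite maxima of finite minima of elements of $\V_0$. By the distributive laws, $\V$ is a vector space that is closed under the pointwise maximum $\vee$ and minimum $\wedge$. We equip it with the supremum norm.

\begin{theorem}\label{thm:key}
Assume (T) or (S). Let $t$ be a regular level, $E=\{u>t\}$ and $\sigma=\Hn|_{\partial^*E}$. Then for every $V\in\V$
\begin{equation}\label{eq:key}
 \int|V(x,\nu_u)|\,\Big(\zeta\,(w^+-w^-)+b(\nu_u,\nabla\zeta)\Big)\,d\sigma\ge0 .
\end{equation}
The same inequality holds with $|Du|$ in place of $\sigma$.
\end{theorem}

\begin{proof}
On $\partial^*E$ we abbreviate $V(y,\nu_E(y))$ by $V$ and define
\begin{gather*}
 q^+=\zeta w^+-\min_{p\in\partial\phi(\nu_E)}p\cdot\nabla\zeta,\qquad
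 q^-=\zeta w^--\max_{p\in\partial\phi(\nu_E)}p\cdot\nabla\zeta,\\
 M(V)=\int(V_-\,q^--V_+\,q^+)\,d\sigma .
\end{gather*}
The three lemmas below provide a functional $Q:\V\to\R$ for which
\[
 -\int|V|\,(q^+-q^-)\,d\sigma=M(V)+M(-V)
 \stackrel{\text{Lem.~\ref{lem:lower}, \ref{lem:Q}}}{\le}Q(V)+Q(-V)
 \stackrel{\text{Lem.~\ref{lem:lattice}}}{\le}0 .
\]
This is \eqref{eq:key}. Integration over $t$ gives the last assertion.
\end{proof}

The competitors for $E$ are families $F=(F_h)_{h>0}$ of subsets of $\Omega$, each paired with a \emph{velocity} $V\in\V$. Let $\mathcal F$ be the smallest class of such pairs that contains the constant family $(E,0)$ and that, together with $(F,V)$ and $(F',V')$, contains
\[
 (F_h\cap F_h',\,V\vee V'),\qquad(F_h\cup F_h',\,V\wedge V'),\qquad(\Phi_h^XF_h,\,V+X\cdot\nu)\quad(X\in\mathcal X).
\]
Every $V\in\V$ occurs in some pair. Induction over these three operations gives the following properties of $(F,V)\in\mathcal F$.
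\begin{enumerate}
\item[(F1)] $((F_{\lambda h})_h,\lambda V)\in\mathcal F$ for every $\lambda>0$.
\item[(F2)] $F_h\triangle E\subset\bigcup_{a=1}^N(\Psi_h^aE\triangle E)$, where each $\Psi^a_h$ is a composition of finitely many flows $\Phi^X_h$. We write $X^a\in\mathcal X$ for its derivative at $h=0$.
\item[(F3)] For every $y\in\partial^*E$ the sets $(F_h-y)/h$ converge in $L^1_{\mathrm{loc}}$ to the half-space $\{\xi:\xi\cdot\nu_E(y)>V(y,\nu_E(y))\}$.
\end{enumerate}
For (F1) note that $\Phi^X_{\lambda h}=\Phi^{\lambda X}_h$. The induction for (F3) starts with De Giorgi's blow-up theorem \cite[Thm.~3.59]{AFP} and uses that $(\Phi_h^X(y+h\xi)-y)/h\to\xi+X(y)$ in $C^1_{\mathrm{loc}}$. We set
\[
 \delta_h(F)=\frac{P_\zeta(F_h)-P_\zeta(E)}{h}.
\]

\begin{lemma}\label{lem:lower}
If $(F,V)\in\mathcal F$, then $|F_h\triangle E|=O(h)$ and $\liminf_{h\to0}\delta_h(F)\ge M(V)$.
\end{lemma}

\begin{proof}
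For smooth $g$, differentiation of $g\circ(\Psi^a_h)^{-1}$ with respect to $h$ gives
\[
 \|g\circ(\Psi^a_h)^{-1}-g\|_{L^1}\le h\int_\Omega|X^a\cdot\nabla g|\,dx+Ch^2\int_\Omega|\nabla g|\,dx .
\]
We approximate $\one_E$ strictly by smooth functions and use Reshetnyak's continuity theorem \cite[Thms.~3.9, 2.39]{AFP} to get
\begin{equation}\label{eq:volume}
 |\Psi_h^aE\triangle E|\le h\int|X^a\cdot\nu_E|\,d\sigma+O(h^2).
\end{equation}
In view of (F2), this proves the first claim.

Next we convert integrals over $F_h\triangle E$ into integrals over $\partial^*E$. Let $R$ be a bound for $|V|$ and all $|X^a|$. Choose a radial function $\rho\in C_c(\R^n)$, $\rho\ge0$, such that $\kappa(s)=\int_{\R^{n-1}}\rho(s,\xi')\,d\xi'\ge1$ for $|s|\le R$, and put
\[
 k_h(x)=h^{1-n}\int\rho\Big(\frac{x-y}h\Big)\,d\sigma(y).
\]
The blow-up theorem gives $k_h(y+h\xi)\to\kappa(\xi\cdot\nu_E(y))$ for all $y\in\partial^*E$ and $\xi\in\R^n$. For every bounded measurable $g$, extended by zero outside $\Omega$, Fubini's theorem yields
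\begin{equation}\label{eq:fubini}
 \frac1h\int g\,(k_h\wedge1)\,dx=\iint\rho(\xi)\,\frac{g(y+h\xi)}{k_h(y+h\xi)\vee1}\,d\xi\,d\sigma(y).
\end{equation}
Note also that, for unit vectors $\nu$ and $-R\le r\le s\le R$,
\begin{equation}\label{eq:slab}
 \int_{\{r<\xi\cdot\nu<s\}}\frac{\rho(\xi)}{\kappa(\xi\cdot\nu)}\,d\xi=s-r .
\end{equation}

First let $g$ be the indicator function of $\Psi_h^aE\triangle E$. By (F3), \eqref{eq:slab} and dominated convergence, \eqref{eq:fubini} tends to $\int|X^a\cdot\nu_E|\,d\sigma$. Comparing with \eqref{eq:volume} and summing over $a$, we find
\begin{equation}\label{eq:rest}
 \frac1h\int_{F_h\triangle E}\big(1-(k_h\wedge1)\big)\,dx\longrightarrow0 .
\end{equation}

Now let $g=(\one_{F_h}-\one_E)q$, with the bounded function $q$ of Lemma \ref{lem:level}(i). By that lemma and \eqref{eq:rest}, $\delta_h(F)$ is bounded below by \eqref{eq:fubini} up to $o(1)$. The following limits hold locally in measure with respect to $d\sigma(y)\,d\xi$. By (F3), the factor $(\one_{F_h}-\one_E)(y+h\xi)$ tends to $-1$ where $0<\xi\cdot\nu_E<V$, to $1$ where $V<\xi\cdot\nu_E<0$, and to $0$ elsewhere. By Lemma \ref{lem:level}(ii) and the definition of $w^\pm$,
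\begin{align*}
 q(y+h\xi)&\le q^+(y)+o(1)\quad\text{where }\xi\cdot\nu_E>0,\\
 q(y+h\xi)&\ge q^-(y)-o(1)\quad\text{where }\xi\cdot\nu_E<0 .
\end{align*}
Since $\sigma$ is finite, dominated convergence and \eqref{eq:slab} show that the lower limit of \eqref{eq:fubini} is at least $M(V)$.
\end{proof}

For $Q:\V\to\R$ with $Q(0)=0$ we define
\[
 N(Q)=\{U\in\V:Q(V+\tau U)=Q(V)+\tau Q(U)\text{ for all }V\in\V,\ \tau\in\R\}.
\]
This is a linear subspace on which $Q$ is linear. We call $Q$ \emph{admissible} if it is lower semicontinuous and positively homogeneous, satisfies $\V_0\subset N(Q)$, and is submodular, that is,
\[
 Q(V\vee V')+Q(V\wedge V')\le Q(V)+Q(V').
\]

\begin{lemma}\label{lem:Q}
There is an admissible functional $Q$ with $Q\ge M$.
\end{lemma}

\begin{proof}
We first show by induction that $\Hn(\partial^*F_h)\to\Hn(\partial^*E)$ for all $(F,V)\in\mathcal F$. A flow changes the Euclidean perimeter by a factor $1+O(h)$. For $F_h\cap F_h'$ and $F_h\cup F_h'$, the sum of the two perimeters has upper limit at most $2\Hn(\partial^*E)$, by \eqref{eq:submod} for the Euclidean norm. Each of them has lower limit at least $\Hn(\partial^*E)$ by lower semicontinuity, so both converge.

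Reshetnyak's theorem therefore applies to the integral in \eqref{eq:expand} and gives
\begin{equation}\label{eq:affine}
 \delta_h(\Phi^XF)=\delta_h(F)+\ell(X)+o(1),\qquad\ell(X)=\int a_X(x,\nu_E)\,d\sigma ,
\end{equation}
where $\ell$ is linear. From \eqref{eq:submod} we have
\begin{equation}\label{eq:subdelta}
 \delta_h(F\cap F')+\delta_h(F\cup F')\le\delta_h(F)+\delta_h(F').
\end{equation}
Every $\delta_h(F)$ is bounded below as $h\to0$ by Lemma \ref{lem:lower}. Induction with \eqref{eq:affine} and \eqref{eq:subdelta} then shows that it is also bounded above.

Let $\LIM$ be a Banach limit at $h=0$. This is a linear functional on the functions of $h>0$ that are bounded near $0$, which lies between the lower and the upper limit and is invariant under the dilations $h\mapsto\lambda h$. It exists by the Hahn-Banach theorem, because the dilations commute. Define
\[
 Q(V)=\sup_{\varepsilon>0}\ \inf\big\{\LIM\delta_h(F):(F,V')\in\mathcal F,\ \|V'-V\|_\infty<\varepsilon\big\}.
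\]
This functional is lower semicontinuous by construction. We have $Q<\infty$ because every velocity occurs, and $Q\ge M$ by Lemma \ref{lem:lower} and the continuity of $M$. The constant family then gives $Q(0)=0$. Homogeneity follows from (F1) and the dilation invariance of $\LIM$. Submodularity follows from \eqref{eq:subdelta}, since $\varepsilon$-approximations of $V$ and $V'$ yield $\varepsilon$-approximations of $V\vee V'$ and $V\wedge V'$. Finally, \eqref{eq:affine} gives $Q(V+X\cdot\nu)\le Q(V)+\ell(X)$ for all $V$ and $X$. Applying this to $-X$ shows that equality holds, so $\V_0\subset N(Q)$.
\end{proof}

The remaining step uses only the lattice structure.

\begin{lemma}\label{lem:lattice}
If $Q$ is admissible, then $Q(V)+Q(-V)\le0$ for all $V\in\V$.
\end{lemma}

\begin{proof}
We claim that for every $U\in N(Q)$ there is an admissible $Q'\ge Q$ such that $N(Q')$ contains both $N(Q)$ and $|U|$.

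For $s\ge0$, the maximum and the minimum of $V+sU$ and $V-sU$ are $V\pm s|U|$. Hence
\[
 Q(V+s|U|)+Q(V-s|U|)\le Q(V+sU)+Q(V-sU)=2Q(V)
\]
for all $V\in\V$. It follows that
\[
 g_V(\tau)=Q(V+\tau|U|)-\tau Q(|U|)
\]
is midpoint concave on $\R$. Being lower semicontinuous, it is locally bounded below and therefore concave. By homogeneity and lower semicontinuity,
\[
 \liminf_{\tau\to\infty}\frac{g_V(\tau)}\tau=\liminf_{\tau\to\infty}Q\Big(|U|+\frac V\tau\Big)-Q(|U|)\ge0 .
\]
A concave function with this property is nondecreasing. We may thus define
\[
 Q'(V)=\lim_{\tau\to\infty}g_V(\tau)=\sup_{\tau\ge0}g_V(\tau)\in[Q(V),\infty].
\]
As a supremum, $Q'$ is lower semicontinuous. As a limit, it is submodular and positively homogeneous, vanishes at $0$, and satisfies
\[
 Q'(V+sU')=Q'(V)+sQ(U')\qquad\text{for }U'\in N(Q)\cup\{|U|\},\ s\in\R .
\]
In particular $Q'$ is finite on $\V_0$. By submodularity, the set where it is finite is closed under $\vee$ and $\wedge$, so this set is $\V$. The claim is proved.

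Since $V\vee V'$ and $V\wedge V'$ equal $\frac12(V+V'\pm|V-V'|)$, a given $V\in\V$ arises from $\V_0$ by finitely many linear combinations and absolute values. Applying the claim once for each absolute value, we obtain an admissible $\widetilde Q\ge Q$ with $V\in N(\widetilde Q)$. Then $Q(V)+Q(-V)\le\widetilde Q(V)+\widetilde Q(-V)=0$.
\end{proof}

\subsection{Propagation of edges}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $f\in BV(\Omega)\cap L^\infty(\Omega)$ and let $u$ minimize \eqref{eq:rof}.
\begin{enumerate}
\item[(a)] If $\phi$ is the $\ell^1$-norm and $\Omega$ is rectilinear, then for every $k$ and every Borel set $C\subset\R\setminus T_k$
\[
 (D_ku)_\pm\big(\{x\in\Omega:x_k\in C\}\big)\le(D_kf)_\pm\big(\{x\in\Omega:x_k\in C\}\big).
\]
\item[(b)] Let $B\subset\R^n\times\Sph$ be invariant. Then
\[
 \mu_u(B)\le\mu_f(B)
\]
in each of the following cases:
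\begin{enumerate}
\item[(i)] $\phi$ is the $\ell^1$-norm, $\Omega$ is rectilinear, and $B$ contains no pair $(x,\pm e_k)$ with $x_k\in T_k$;
\item[(ii)] $\phi$ is any norm and $\Omega=\R^n$;
\item[(iii)] $\phi$ and $\Omega$ are arbitrary, and $\phi$ is differentiable at $\nu$ whenever $(x,\nu)\in B$.
\end{enumerate}
\end{enumerate}
\end{theorem}

If $f\in PCR_G$, then (a) shows that $Du$ vanishes in every cell of $G$, which is \eqref{eq:kss}. Our proof of (a) builds on this special case and on approximation by $A_Gf$, as used in \cite{KS}. Part (b) is independent of both.

\begin{proof}[Proof of (b)]
It suffices to show that
\begin{equation}\label{eq:goal}
 \int_\Omega\one_B(x,\nu_u)\,(w^+-w^-)\,d|Du|\ge0 .
\end{equation}
Indeed, the integrand vanishes outside $\Sigma_u$, while on $\Sigma_u$ we have $|Du|=[u]\Hn$ and $\alpha(w^+-w^-)=f^+-f^--[u]$. Almost every point of $\Sigma_u$ with $f^+>f^-$ belongs to $\Sigma_f$ and satisfies $\nu_f=\nu_u$ and $[f]=f^+-f^-$. So \eqref{eq:goal} and the Cauchy-Schwarz inequality give
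\[
 \mu_u(B)\le\int_{\Sigma_u}\one_B(x,\nu_u)\,[u]\,(f^+-f^-)_+\,d\Hn\le\mu_u(B)^{1/2}\mu_f(B)^{1/2}.
\]

\emph{Case (i).} We use (S). Let $m$ be the image of $|Du|$ under $x\mapsto(x,\nu_u(x))$, and let $\overline\V$ be the closure of $\V$ in $L^1(m)$, which is again a vector lattice. By Theorem \ref{thm:key} and the boundedness of $w$, we only have to show that $\one_B\in\overline\V$.

The space $\overline\V$ contains $\eta(x_k)\nu_k$ for every bounded Borel function $\eta$ that vanishes on $T_k$. Hence it contains
\[
 U=\sum_k\one_{\{x_k\notin T_k\}}|\nu_k| .
\]
On a hyperplane $\{x_k=c\}$ we have $\nu_u=\pm e_k$ almost everywhere with respect to $|Du|$. So for $m$-almost every $(x,\nu)$ there are two possibilities. Either $x_k\notin T_k$ for all $k$ and $U=\|\nu\|_{\ell^1}$, or $U=0$ and $(x,\nu)\notin B$.

The Borel sets $S$ with $U\one_S\in\overline\V$ form a $\sigma$-algebra $\mathcal S$, which includes every Borel set on which $U=0$ almost everywhere. It contains $\{V>0\}$ for every $V\in\overline\V$, because $U\wedge jV_+\to U\one_{\{V>0\}}$ as $j\to\infty$. The choices
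\[
 V=\one_{\{x_k\notin T_k\}}\nu_k-cU\quad(c\in\R),\qquad V=\one_{\{x_k\in I\setminus T_k\}}|\nu_k|\quad(I\text{ an interval})
\]
show that $\nu/\|\nu\|_{\ell^1}$, hence $\nu$, and the functions $x_k\one_{\{\nu_k\ne0\}}$ are $\mathcal S$-measurable. An invariant set is its own preimage under $(x,\nu)\mapsto((x_k\one_{\{\nu_k\ne0\}})_k,\nu)$. Therefore $g=\one_B/\|\nu\|_{\ell^1}$ is bounded and $\mathcal S$-measurable. Approximating $g$ by simple functions, we obtain $\one_B=Ug\in\overline\V$.

\emph{Cases (ii) and (iii).} We use (T). On $\supp\zeta$ the elements of $\V$ are the finite maxima of finite minima of linear forms in $\nu$. These form a vector lattice that can take arbitrary values at any two points of $\Sph$. By the lattice version of the Stone-Weierstrass theorem they are dense in $C(\Sph)$. Theorem \ref{thm:key} thus implies
\begin{equation}\label{eq:micro}
 \int\psi(\nu_u)\Big(\zeta\,(w^+-w^-)+b(\nu_u,\nabla\zeta)\Big)\,d|Du|\ge0
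\end{equation}
for all continuous $\psi\ge0$. By approximation and scaling, \eqref{eq:micro} holds for all bounded Borel $\psi\ge0$ and all nonnegative $\zeta\in C_c^1(\Omega)$. The same is true with $\sigma$ in place of $|Du|$.

Disintegrate $|Du|=\int m_\nu\,d\lambda(\nu)$ with respect to the map $\nu_u$, the $m_\nu$ being probability measures \cite[Thm.~2.28]{AFP}. We apply \eqref{eq:micro} to a countable set of weights that is dense in the $C^1$-norm. It follows that, for $\lambda$-almost every $\nu$,
\begin{equation}\label{eq:fibre}
 \int\Big(\zeta\,(w^+-w^-)+b(\nu,\nabla\zeta)\Big)\,dm_\nu\ge0\qquad\text{for all nonnegative }\zeta\in C_c^1(\Omega).
\end{equation}
If $L_\nu=\{0\}$, then $b(\nu,\cdot)=0$ and so $w^+\ge w^-$ holds $m_\nu$-almost everywhere. This proves \eqref{eq:goal} in case (iii).

In case (ii), let $\Pi$ be the orthogonal projection onto $L_\nu^\perp$. Take $\zeta(x)=\eta(\Pi x)\theta(x/r)$ with nonnegative $\eta,\theta\in C_c^1$ and $\theta(0)=1$. Then $b(\nu,\nabla\zeta)=O(1/r)$. Letting $r\to\infty$ in \eqref{eq:fibre} shows that the image of $(w^+-w^-)m_\nu$ under $\Pi$ is a nonnegative measure. Since $\one_B(x,\nu)=\one_B(\Pi x,\nu)$, integration with respect to $\lambda$ gives \eqref{eq:goal}.
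\end{proof}

\begin{proof}[Proof of (a)]
Replacing $f$ by $-f$, we only need to treat the positive parts. Fix a bounded component $I$ of $\R\setminus T_k$ and write $\Omega\cap\{x_k\in I\}=I\times\omega$.

Suppose first that $f\in PCR_G$. By \eqref{eq:kss}, $u$ minimizes \eqref{eq:rof} over $PCR_G$. So for all cells $R,S$ with a common face there are numbers $z_{RS}=-z_{SR}$ in the subdifferential of $|\cdot|$ at $u_S-u_R$ such that
\[
 |R|\,(u_R-f_R)=\alpha\sum_S\Hn(\partial R\cap\partial S)\,z_{RS}.
\]
Let $\{x_k=c\}\in G$ with $c\in I$. The cells bordering this hyperplane come in pairs $I^-\times\omega_j$ and $I^+\times\omega_j$, with $I^-$ to the left and $I^+$ to the right of $c$. We mark the quantities on these cells by $\pm$. After division by $|I^\pm|$ their equations read
\[
 |\omega_j|\,(u_j^\pm-f_j^\pm)=\alpha\sum_la_{jl}z_{jl}^\pm+r_j^\pm .
\]
Here the coefficients $a_{jl}=a_{lj}\ge0$ are the same on both sides, and $r_j^\pm$ collects the terms from the at most two faces orthogonal to $e_k$.

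Let $K=\{j:u_j^+>u_j^-\}$. For $j\in K$ the face on $\{x_k=c\}$ enters $r_j^\pm$ with the extreme value $z=\mp1$, so $r_j^+\le0\le r_j^-$. For $j\in K$ and $l\notin K$ we have $u_l^+-u_j^+<u_l^--u_j^-$, and hence $z_{jl}^+\le z_{jl}^-$. We subtract the two equations and sum over $j\in K$. The terms with $l\in K$ cancel by antisymmetry, which leaves
\begin{equation}\label{eq:discrete}
 \sum_j|\omega_j|\,(u_j^+-u_j^-)_+\le\sum_j|\omega_j|\,(f_j^+-f_j^-)_+ .
\end{equation}

For general $f$, let $u_G$ be the minimizer with datum $A_Gf$. Let $\Lambda_c$ be the piecewise affine hat function that equals $1$ at $c$ and vanishes at the other grid coordinates. The means $f_j^\pm$ of $f$ over $I^\pm\times\omega_j$ satisfy
\[
 |\omega_j|\,(f_j^+-f_j^-)=\int_{I\times\omega_j}\Lambda_c(x_k)\,dD_kf .
\]
For nonnegative $\eta\in C_c(I)$, inequality \eqref{eq:discrete} therefore gives
\[
 \int_\Omega\eta(x_k)\,d(D_ku_G)_+\le\int_\Omega\sum_c\eta(c)\Lambda_c(x_k)\,d(D_kf)_+ .
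\]
Let the mesh size tend to zero. The sum on the right converges uniformly to $\eta$, and $u_G\to u$ in $L^2$ because the solution operator is nonexpansive. By lower semicontinuity of the left side, $\int\eta(x_k)\,d(D_ku)_+\le\int\eta(x_k)\,d(D_kf)_+$. As $\eta$ and $I$ were arbitrary, (a) follows.
\end{proof}

In the next two corollaries we assume that either $\Omega=\R^n$, or $\Omega$ is rectilinear and $\phi$ is the $\ell^1$-norm. We set $Z=\emptyset$ in the first case and $Z=\Omega\cap\bigcup G(\Omega)$ in the second, so that $Z$ is also empty if $\Omega$ is a box. Inclusions are understood up to $\Hn$-null sets. The pairs excluded in Theorem \ref{thm:main}(b)(i) form an invariant set, which we tacitly remove from every $B$ below.

\begin{corollary}\label{cor:poly}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $\Sigma_f$ is covered by countably many compact sets $K_j$, each contained in a hyperplane with normal $\nu^j$. Then
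\[
 \Sigma_u\subset Z\cup\bigcup_j(K_j+L_{\nu^j}).
\]
In particular, outside $Z$ the minimizer jumps only on these hyperplanes.
\item[(ii)] If $\phi$ is differentiable at $\nu_f(x)$ for $\Hn$-almost every $x\in\Sigma_f$, then $\Sigma_u\setminus Z\subset\Sigma_f$, and $[u]\le[f]$ almost everywhere on $\Sigma_u\setminus Z$. For $\Omega=\R^n$ and any $f$ and $\phi$, this applies to the norm $\phi\circ O$ for almost every rotation $O$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the complement $B$ of $\bigcup_j(K_j+L_{\nu^j})\times\{\pm\nu^j\}$ is invariant and $\mu_f(B)=0$. In (ii) the same is true of $B=\R^n\times\{\nu:L_\nu\ne\{0\}\}$, and every Borel set disjoint from this one is invariant. Hence $\mu_u\le\mu_f$ on $(\Omega\setminus Z)\times\Sph$. The last statement follows from Fubini's theorem, because $\phi$ is differentiable at almost every point of $\Sph$.
\end{proof}

In the plane, the new edges of any datum lie on countably many explicit lines.

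\begin{corollary}\label{cor:plane}
Let $n=2$. Let $\mathcal G_f$ be the countable family of lines that are parallel to an edge of $W$ and meet $\Sigma_f$ in a set of positive length. Then
\[
 \Sigma_u\subset\Sigma_f\cup Z\cup\bigcup\mathcal G_f .
\]
\end{corollary}

\begin{proof}
Let $\nu$ be one of the countably many normals of edges of $W$, and let $\tau$ be a unit vector orthogonal to $\nu$. Then $b(\nu,p)=C|p\cdot\tau|$ for a constant $C$. Fix a regular level and let $\sigma'$ be the restriction of $\sigma$ to $\{\nu_E=\nu\}$. The version of \eqref{eq:micro} for $\sigma$, with $\psi=\one_{\{\nu\}}$, reads
\[
 \int\big(\zeta\,(w^+-w^-)+C|\partial_\tau\zeta|\big)\,d\sigma'\ge0 .
\]
We multiply $\zeta$ by smooth nonnegative functions of $x\cdot\nu$ and disintegrate $\sigma'$ with respect to $x\cdot\nu$. As in the proof of \eqref{eq:fibre}, the inequality then holds for almost every conditional measure $\sigma_c$, and $\sigma_c$ is concentrated on $\partial^*E\cap\{x\cdot\nu=c\}$.

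For all but countably many $c$ this set has length zero. For such $c$ we parametrize the line by arc length $s$. There are continuous functions $0\le\theta_j\le1$ that tend to $0$ in $L^1(ds)$ and to $1$ in $L^1(\sigma_c)$. The test functions $\zeta_j(s)=\zeta(s-\int_0^s\theta_j)$ converge uniformly to $\zeta$, while $\zeta_j'\to0$ in $L^1(\sigma_c)$. Hence $\int\zeta(w^+-w^-)\,d\sigma_c\ge0$ for all $\zeta\ge0$, which means that $w^+\ge w^-$ holds $\sigma_c$-almost everywhere.

On $\Sigma_u\setminus\Sigma_f$ we have $w^+<w^-$, and by Theorem \ref{thm:main}(b)(iii) the normal $\nu_u$ is almost everywhere the normal of an edge of $W$. Moreover, $\Sigma_u$ is covered by the sets $\partial^*\{u>t\}$ with $t$ in a countable dense set of regular levels. So $\Sigma_u\setminus\Sigma_f$ is covered by countably many lines $\Gamma$ parallel to edges of $W$. If such a line has normal $\nu$ and does not belong to $\mathcal G_f$, then Theorem \ref{thm:main}(b) with $B=\Gamma\times\{\pm\nu\}$ shows that it meets $\Sigma_u\setminus Z$ in a null set.
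\end{proof}

The set $Z$ cannot be omitted, since a nonconvex domain can create jumps from continuous data \cite[Ex.~3]{LMM}. The following example shows that, for the $\ell^1$-norm, neither the constants nor the spaces $L_\nu$ in Theorem \ref{thm:main} can be reduced.

\begin{example}
Let $\Omega=(-2,2)^n$ and $1\le d<n$, and write $x=(y,y')\in\R^d\times\R^{n-d}$. Let $\nu$ be a unit vector with $\nu_i>0$ for $i\le d$ and $\nu_i=0$ otherwise. Put
\[
 \beta(s)=1\wedge(2-|s|),\qquad\gamma(s)=(-1)\vee(s\wedge1),\qquad v=\one_{\{\sum_{i\le d}\nu_i\gamma(y_i)>0\}} .
\]
Let $g(y')$ be the multiple with mean value $1$ of the indicator function of a box in $(-2,2)^{n-d}$, and let
\[
 f=vg-\alpha\sum_{i\le d}\beta'(y_i).
\]
If $\alpha$ is large, the Poincar\'e inequality in $y'$ and integration by parts in $y$ give, for all $\tilde v\in BV\cap L^2$,
\[
 \int_\Omega\tilde v\,\frac{f-v}\alpha\,dx\le\sum_{i>d}|D_i\tilde v|(\Omega)+\sum_{i\le d}\int_\Omega\beta(y_i)\,dD_i\tilde v\le J(\tilde v).
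\]
For $\tilde v=v$ equality holds throughout, because $g-1$ has mean zero and $D_iv\ge0$ is concentrated on $\{\beta(y_i)=1\}$. By \eqref{eq:opt}, $u=v$.

Near $y=0$, the datum jumps only for $y'$ in the support of $g$, which can be arbitrarily small. The minimizer jumps for all $y'$, so the edge has spread along the whole of $L_\nu$. For $d=k=1$ and $C=(-1,1)$ there is equality in (a). For $g\equiv1$ and $B=\{\|y\|_{\ell^\infty}<1\}\times\{\nu\}$ there is equality in (b).
\end{example}

\section{Conclusion}\label{sec:conclusion}

The theorem of \cite{KSS} confines the edges of the $\ell^1$-anisotropic ROF minimizer to the grid of a piecewise constant datum. We have shown that this is an instance of a rule that holds for all bounded data of bounded variation and, on $\R^n$, for all norms: an edge with normal $\nu$ can spread only along $L_\nu$. In outline, the proof is
\[
 Q(V)+Q(-V)\le0
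 \ \stackrel{\text{Thm.~\ref{thm:key}}}{\Longrightarrow}\
 \int\one_B\,(w^+-w^-)\,d|Du|\ge0
 \ \Longrightarrow\
 \mu_u(B)\le\mu_f(B).
\]
The first inequality rests on the submodularity of the perimeter, which takes the place of differentiability of the norm. For general norms on bounded domains we have treated only the normals at which $\phi$ is differentiable. Which further edges the boundary can create in that setting is left open.

\end{document}
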